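# A SHORT PROOF OF THE CONVERGENCE RATE ESTIMATE FOR THE LMS ADAPTIVE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the convergence rate estimate of Bitmead, Anderson and Ng for the homogeneous LMS algorithm. Let the regressors be stationary and ergodic, with a finite second moment matrix whose least eigenvalue $\alpha$ is positive, and let $0<\varepsilon<\alpha$. Then every sufficiently small constant gain $\mu$ gives almost sure convergence at least as fast as $(1-\mu(\alpha-\varepsilon))^k$. For bounded regressors, the original setting, the proof consists of two one-step inequalities and Birkhoff's ergodic theorem. No matrix product is estimated. Truncation covers the unbounded case. Under the original moment and spectral hypotheses without ergodicity the estimate remains true, but the admissible gain may depend on the realization.

**Keywords** adaptive systems; LMS algorithm; convergence rate; averaging; ergodic theorem.

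## 1. INTRODUCTION

An adaptive linear estimator observes scalars $y_k$ and $N$-vectors $X_k$, and revises a parameter estimate so as to improve its prediction of $y_k$ from $X_k$. The LMS algorithm (Widrow et al. (1976)) does so with a constant gain $\mu>0$:

$$\hat\theta_{k+1}=\hat\theta_k+\mu X_k(y_k-X_k'\hat\theta_k) \tag{1.1}$$

Two runs of (1.1) on the same data differ by a solution of the homogeneous equation

$$v_{k+1}=(I-\mu A_k)v_k,\qquad A_k=X_kX_k' \tag{1.2}$$

so the decay of $v_k$ measures how quickly an initial error is forgotten.

Bitmead, Anderson and Ng (1984, Theorem 2) quantified this decay. They take $A_k$ to be stationary with mean $\bar A$, and assume that

(a) there are finite constants $M,\delta$ with $E\|A_k^p\|\le M\delta^p$ for all $p$;

(b) each entry of $A_k-\bar A$ has a spectral density, which is twice differentiable at the origin.

Their conclusion is that, for small enough $\mu$, $v_k$ tends to zero at a rate arbitrarily close to $(1-\mu\alpha)^k$. Here $\alpha=\lambda_{\min}(\bar A)$ is understood to be positive. Ergodicity, and the almost sure sense of convergence, enter through the stability theorem on which their proof rests.

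Earlier work on such equations follows two main lines. The first cuts time into blocks and studies the product of the matrices $I-\mu A_k$ over a block. The original proof expands this product in powers of $\mu$, bounds the higher terms by moment inequalities and the linear term by a spectral estimate, applies a stability theorem from Bitmead and Anderson (1981), and returns from block times to all times. Guo and Ljung (1995) and Durmus et al. (2021) obtain stability of moments under mixing or Markov assumptions, a question not treated here. For almost sure results with ergodic data, see Shi and Kozin (1986) and Györfi and Walk (1996). The shortest argument of this kind known to us bounds the growth rate by the expected logarithmic norm of a block (Furstenberg and Kesten (1960)). It needs that theorem, a perturbation estimate for the block product, and an ergodic theorem for the linear term.

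The second line separates the length of the solution from its direction, so that the logarithm of the length becomes a scalar sum (Furstenberg (1963), Khasminskii (1967)). The difficulty is then that the direction depends on the data. Infante (1968) avoids it by taking the worst direction at every instant, which gives no decay for (1.2) when $N>1$, because $A_k$ is singular. Benaïm et al. (2023) find the limiting rate for rapidly varying cooperative systems with Markov coefficients. They use the invariant measure of the direction and an averaging principle.

We follow the second line, but use only one fact about the direction: it moves by $O(\mu)$ per step. This allows $A_k$ to be replaced in the scalar sum by its moving average, and for the moving average the worst direction is good enough. Of the three ingredients of the shortest block argument, only the ergodic theorem remains.

The devices used are classical. Freezing a slow variable over a window is the basis of averaging analysis (Anderson et al. (1986), Solo and Kong (1995)), and comparing a sum with the sum of its moving averages is van der Corput's device (Kuipers and Niederreiter (1974)). Our contribution is the proof obtained by applying them to the direction of $v_k$. Section 2 gives this proof, and Section 3 examines which inputs it admits.

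## 2 CONVERGENCE RATE FROM THE ERROR DIRECTION

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Fix a window length $m\ge1$ and put

$$B_k=\frac1m\,(A_k+A_{k+1}+\dots+A_{k+m-1})$$

Consider any sequence with $\|A_k\|\le\delta$, and suppose that $v_{n+1}\ne0$, so that $v_1,\dots,v_n$ are nonzero too. Set $u_k=v_k/|v_k|$ and $q_k=u_k'A_ku_k\ge0$. For $k\le n$, equation (1.2) reads

$$\frac{v_{k+1}}{|v_k|}=u_k-\mu A_ku_k$$

The squared length of this vector is at most $1-2\mu q_k+\mu^2\delta^2$. Since $\log t\le t-1$,

$$\log\frac{|v_{k+1}|}{|v_k|}\le-\mu q_k+\tfrac12\mu^2\delta^2 \tag{2.1}$$

The same vector lies within $\mu\delta$ of $u_k$, and the unit vector nearest to it is $u_{k+1}$. Hence

$$|u_{k+1}-u_k|\le2\mu\delta \tag{2.2}$$

For unit vectors $u,w$ we have $|u'A_iu-w'A_iw|\le2\delta|u-w|$, so (2.2) gives $q_{k+j}\ge u_k'A_{k+j}u_k-4j\mu\delta^2$. Averaging over $j$, for $k\le n-m+1$,

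$$\frac1m\sum_{j=0}^{m-1}q_{k+j}\ \ge\ \lambda_{\min}(B_k)-2(m-1)\mu\delta^2 \tag{2.3}$$

Sum (2.3) over these $k$. Each $q_i$ is nonnegative and receives total weight at most one, so the left sides add up to at most $q_1+\dots+q_n$. Substituting in the sum of (2.1) over $k\le n$ proves the following lemma, which is trivial when $v_{n+1}=0$.

**Lemma 1**

If $\|A_k\|\le\delta$ for all $k$, then for all $\mu>0$, all $m,n\ge1$ and all $v_1$,

$$|v_{n+1}|\le e^{L_n}|v_1|,\qquad L_n=-\mu\sum_{k=1}^{n-m+1}\lambda_{\min}(B_k)+2m\mu^2\delta^2n \tag{2.4}$$

where an empty sum is zero.

The exponent $L_n$ involves the data alone, and its behaviour is given by the one result that we quote.

**Theorem 1** (Birkhoff (1931); see Krengel (1985))

Let $A_k$ be stationary with invariant $\sigma$-field $\mathcal I$, and let $g_k=g(A_k,\dots,A_{k+m-1})$ be integrable. Then $n^{-1}(g_1+\dots+g_n)\to E[g_1\mid\mathcal I]$ almost surely and in mean. If $A_k$ is ergodic, the limit is $Eg_1$.

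We need only two properties of the stationary sequence $A_k$:

$$\|A_k\|\le\delta\quad\text{and}\quad\lim_{m\to\infty}\frac1m\sum_{k=1}^mA_k=\bar A\qquad\text{almost surely} \tag{2.5}$$

By Theorem 1 they hold for every bounded ergodic sequence. They also hold under the original hypotheses, as is checked in the appendix.

**Lemma 2**

For stationary $A_k$, conditions (a) and (b) imply (2.5). The differentiability in (b) is not needed.

We can now prove the main result.

**Theorem 2**

Let $A_k$ be stationary and satisfy (2.5), as it does under (a) and (b). Let $\alpha=\lambda_{\min}(\bar A)>0$ and $0<\varepsilon<\alpha$. There is an almost surely positive $\mu_0$, nonrandom if $A_k$ is ergodic, with the following property. Almost surely, for each $\mu\in(0,\mu_0]$ there is a finite $C$ such that every solution of (1.2) satisfies

$$|v_{n+1}|\le C\,\bigl(1-\mu(\alpha-\varepsilon)\bigr)^n|v_1|\qquad\text{for all }n \tag{2.6}$$

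The constant $C$ may depend on $\mu$, $\varepsilon$ and the realization.

**Proof**

For each window length $m$ put $\alpha_m=E[\lambda_{\min}(B_1)\mid\mathcal I]$. By (2.5) and bounded convergence, $\alpha_m\to\alpha$ almost surely. Take the least $m$ with $\alpha_m>\alpha-\varepsilon/2$, and set

$$\mu_0=\frac{\varepsilon}{6m\delta^2} \tag{2.7}$$

In the ergodic case $\alpha_m$, and therefore $\mu_0$, is nonrandom. Theorem 1 applies to $\lambda_{\min}(B_k)$ for all window lengths outside a single null set. There, for $0<\mu\le\mu_0$,

$$\lim_{n\to\infty}\frac{L_n}{n}=-\mu(\alpha_m-2m\mu\delta^2)<-\mu(\alpha-\varepsilon)-\frac{\mu\varepsilon}{6} \tag{2.8}$$

Put $x=\mu(\alpha-\varepsilon)$. Since $\varepsilon<\alpha\le\delta$, we have $x\le\mu\delta\le1/6$ and $x^2\le\mu\varepsilon/6$. The right side of (2.8) is thus at most $-x-x^2\le\log(1-x)$, and (2.6) follows from (2.4).

∇∇∇

The error in the rate is $\mu\varepsilon$, which is arbitrarily small even in comparison with $\mu\alpha$. The windows overlap, so every time $n$ is treated at once. For the same reason we never need the sequence sampled every $m$ steps to be ergodic, a property that does not follow from ergodicity of $A_k$.

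## 3 ADMISSIBLE INPUTS FOR ADAPTIVE ESTIMATION

Formula (2.7) separates the features of the input that matter to a designer. The eigenvalue $\alpha$ sets the guaranteed rate. The correlation in time enters only through the window length $m$, and so limits only the gain.

Suppose that $A_k$ is ergodic and satisfies (a) and (b). The spectral densities are then bounded near the origin, and the appendix shows that

$$|\alpha-\alpha_m|\le E\|B_1-\bar A\|=O(m^{-1/2}) \tag{3.1}$$

Hence $m=O(\varepsilon^{-2})$, and $\mu_0\ge c\,\varepsilon^3$ for some $c>0$ depending on the input process.

Condition (a) excludes Gaussian inputs. They can be admitted by discarding the windows that contain a large regressor.

**Theorem 3**

Let $A_k$ be stationary and ergodic, with $E|X_k|^2<\infty$ and $\alpha=\lambda_{\min}(\bar A)>0$. For each $\varepsilon\in(0,\alpha)$ the conclusion of Theorem 2 holds with a nonrandom $\mu_0$.

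The proof is in the appendix.

Ergodicity, on the other hand, cannot simply be dropped if the gain is to be chosen in advance. Let $\phi$ and $\omega$ be independent and uniform on $(0,2\pi)$ and $(-\pi/2,\pi/2)$ respectively, and take

$$X_k=(\cos\phi_k,\ \sin\phi_k)',\qquad\phi_k=\phi+k\omega$$

This process is stationary and bounded, with $\bar A=I/2$. Each entry of $A_k-\bar A$ has autocovariance $\frac18E\cos2t\omega$, which vanishes at every integer lag $t\neq0$. The spectral densities are therefore constant, and (a) and (b) hold.

Let $R(\psi)$ denote rotation through $\psi$. The vector $w_k=R(-\phi_k)v_k$ has the same length as $v_k$ and satisfies

$$w_{k+1}=R(-\omega)\begin{pmatrix}1-\mu&0\\0&1\end{pmatrix}w_k \tag{3.2}$$

The spectral radius of the matrix in (3.2) is continuous in $\omega$, and at $\omega=0$ there is an eigenvalue equal to one. For any fixed $\mu>0$ and $r<1$, the spectral radius therefore exceeds $r$ with positive probability. No nonrandom gain can give (2.6) almost surely.

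The original theorem must thus be read either with ergodicity assumed or with a gain that depends on the realization. Theorem 2 proves it in both readings.

## 4 CONCLUSIONS

The almost sure rate estimate for the homogeneous LMS algorithm has been reduced to the deterministic inequality (2.4) and Birkhoff's theorem. The inequality expresses that the error direction changes little over a window in which the data average out. The argument needs no expansion of matrix products, no stability theorem for random linear systems and no smoothness of the spectrum. For stationary ergodic regressors of finite power with $\alpha>0$, the least eigenvalue of the second moment matrix gives a guaranteed rate at small gain, which supports its use as a criterion for input selection.

## Appendix

**Proof of Lemma 2**

Since $A_k$ is symmetric, $\|A_k^p\|=\|A_k\|^p$. For $d>\delta$, condition (a) and Markov's inequality give $P(\|A_k\|\ge d)\le M(\delta/d)^p$, which tends to zero as $p\to\infty$. Thus $\|A_k\|\le\delta$ almost surely.

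If an entry of $A_k-\bar A$ has spectral density $f$, the corresponding entry of $B_1-\bar A$ has mean square

$$\int_{-\pi}^{\pi}K_m(\lambda)f(\lambda)\,d\lambda,\qquad K_m(\lambda)=\Bigl|\frac1m\sum_{k=1}^me^{ik\lambda}\Bigr|^2 \tag{A.1}$$

Now $K_m\le1$, and $K_m(\lambda)\to0$ for $\lambda\ne0$, so (A.1) tends to zero by dominated convergence. The almost sure limit of $B_1$ as $m\to\infty$, which exists by Theorem 1, is therefore $\bar A$.

**Proof of (3.1)**

The first inequality follows from $|\lambda_{\min}(B_1)-\alpha|\le\|B_1-\bar A\|$. Suppose that $f$ is bounded on $|\lambda|\le\eta$, where $0<\eta<\pi$. This interval contributes $O(1/m)$ to (A.1), because $\int_{-\pi}^{\pi}K_m=2\pi/m$. Elsewhere $K_m\le(m\sin(\eta/2))^{-2}$. Summing over the entries gives $E\|B_1-\bar A\|^2=O(1/m)$, and (3.1) follows.

**Proof of Theorem 3**

Fix $m$ and a threshold $\delta\ge\alpha$, and suppose again that $v_{n+1}\neq0$. When $\|A_k\|\le\delta$, keep $q_k$ as before and put $r_k=0$. Otherwise put $q_k=0$ and $r_k=\|A_k\|$. Since $\|I-\mu A_k\|\le1+\mu\|A_k\|$, inequality (2.1) holds for every $k\le n$ once $\mu r_k$ is added to its right side.

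Let $\chi_k=1$ if $A_k,\dots,A_{k+m-1}$ all have norm at most $\delta$, and let $\chi_k=0$ otherwise. When $\chi_k=1$ the derivation of (2.3) is unchanged. When $\chi_k=0$ the left side of (2.3) is still nonnegative. Thus (2.3) always holds with $\chi_k\lambda_{\min}(B_k)$ in place of $\lambda_{\min}(B_k)$. Summing as before gives $|v_{n+1}|\le e^{L_n}|v_1|$, where now

$$L_n=-\mu\sum_{k=1}^{n-m+1}\chi_k\lambda_{\min}(B_k)+\mu\sum_{k=1}^nr_k+2m\mu^2\delta^2n$$

By Theorem 1, almost surely,

$$\frac{L_n}{n}\to-\mu(\beta-2m\mu\delta^2),\qquad\beta=E[\chi_1\lambda_{\min}(B_1)]-Er_1$$

As $\delta\to\infty$, $\beta\to E\lambda_{\min}(B_1)$ by dominated convergence. As $m\to\infty$, $E\lambda_{\min}(B_1)\to\alpha$ by the convergence in mean in Theorem 1. Choose $m$ and then $\delta$ so that $\beta>\alpha-\varepsilon/2$. The proof of Theorem 2 now applies from (2.7) onward, with $\beta$ in place of $\alpha_m$.
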